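\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conclusion}[theorem]{Conclusion}
\newcommand{\eps}{\varepsilon}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pt}[1]{\langle #1\rangle}

\title{Private Hyper-Parameter Tuning:\\ The Optimal Number of Runs and the Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selecting one of many differentially private training runs leaks more than a single run does. Random search with a random number of runs keeps the leakage within a constant factor, but it is slow when its failure probability $\gamma$ must be small. A polynomial dependence on $1/\gamma$ is known to be unavoidable, and the correct exponent has remained open. We determine it. For $K$ candidates that are $\eps$-private and any $c>2$, the optimal expected number of runs of a $c\eps$-private tuner is
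\[
\Theta\Big(K\,(c-2)\big(\gamma^{-1/(c-2)}-1\big)\Big),
\]
with absolute constants once $c\ge3$. The lower bound covers all black-box tuners, including those that adapt, train on modified datasets, or are only approximately private. At $c=3$ it raises Talwar's bound from $K\gamma^{-1/120}$ to $K/\gamma$. Finally, we find the optimal trade-off to first order for candidates with Gaussian differential privacy. It is attained by a new distribution for the number of runs, which improves on the guarantee of the usual negative binomial distribution.
\end{abstract}

\section{Introduction}

A learning algorithm with differential privacy (DP) has hyperparameters like any other. A black-box \emph{tuner} chooses them by running $K$ private candidates repeatedly and releasing one of the trained models. It faces three competing demands:
\begin{itemize}
\item If each run is $\eps$-DP, the released model should be $c\eps$-DP for a small $c$.
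\item The released model should reach the median score of the best candidate, except with a small probability $\gamma$.
\item Each run is a full training job, so the expected number of runs $T$ should be small.
\end{itemize}

Without privacy, $T=O(K\log(1/\gamma))$ is enough. Liu and Talwar \cite{LT} achieve $c=3$ with $T=O(K/\gamma)$, and the method of Papernot and Steinke \cite{PS} achieves any fixed $c>2$ with $T=O(K\gamma^{-1/(c-2)})$. Talwar \cite{T} asked whether such a trade-off is necessary and proved $T\ge K(8\gamma)^{-1/(40c)}/8$. The two exponents are far apart, and their ratio is unbounded as $c$ approaches $2$. These bounds allow, for example, a $2.1\eps$-DP tuner with $K/\sqrt\gamma$ runs, although the known algorithms use $K/\gamma^{10}$.

In this work we close the gap. We show that the exponent is $1/(c-2)$, and we determine $T$ up to a constant factor. We then treat candidates with Gaussian DP, the notion that describes noisy gradient descent. There we give both a new tuner and a lower bound that matches it to first order.

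\subsection{Proof overview}

We start from the approach that Navon and Bronstein \cite{NB} use to estimate the gain from one more iteration of random search. They describe the best of $k$ runs by the power $F^k$ of the cumulative function, confine $F$ to a band, and follow the band through the formula. Their band comes from the Dvoretzky--Kiefer--Wolfowitz inequality. Ours comes from privacy, which confines the cumulative function on one dataset to a band around the one on a neighboring dataset. The quantity that we follow is the \emph{intensity} of a score $l$,
\[
\frac{\Pr[\text{the tuner returns score } l]}{\Pr[\text{one run has score } l]} .
\]
For the best of $k$ runs and continuous scores it equals $kF^{k-1}$. For the upper bounds we mix these powers so that the intensity varies as fast as privacy permits.

A general tuner has no such formula, but its intensity obeys the same restriction. To see this, we hide a rare mark in the trained model. The tuner cannot read the mark, whereas the event in the definition of privacy can. The mark alone uses $\eps$ of the allowance $c\eps$, so the intensity can change by only $e^{(c-1)\eps}$ between neighbors. Thus, if the candidates make $l$ more likely by a factor close to $e^\eps$, the tuner can make it less likely by only about $e^{(c-2)\eps}$.

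We take a score that the tuner often returns and move it below the median in about $\eps^{-1}\ln(T/K)$ such steps. It is then still returned with probability about $(K/T)^{c-2}$, and this must be at most $\gamma$. In the Gaussian case, the share of the allowance used by the mark depends on the current intensity. The recursion becomes a differential equation, whose solution gives both the lower bound and the optimal tuner.

\section{Related work}

Earlier work falls into four groups: non-private random search, private tuners, privacy accounting, and lower bounds. We take them in turn.

Random search \cite{BB} is a standard tuning method. Navon and Bronstein \cite{NB} estimate its expected improvement through the cumulative function. They do not consider privacy.

Private tuners begin with Gupta et al.\ \cite{G}, who need a known target and a score of low sensitivity. Liu and Talwar \cite{LT} remove both assumptions by making the number of runs geometric. Papernot and Steinke \cite{PS} introduce the truncated negative binomial family and analyze it by generating functions. Lemma~\ref{lem:search} and the algorithms that we use for pure DP are theirs. Cohen et al.\ \cite{C} give another framework with a comparable trade-off. The related problem of private testing is studied in \cite{LT,C,CHU}.

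Sharper accounting for a given distribution of the number of runs is due to Koskela, Redberg and Wang \cite{KRW} and to Xiang et al.\ \cite{X}. Our Gaussian analysis applies an argument like theirs separately to several ranges of quantiles. Examples in \cite{PS,X} show that the analysis of the negative binomial tuner is tight. In the example of \cite{X}, a rare outcome becomes less likely while the outcomes above it become more likely. Our hidden mark makes this effect available against every tuner.

As for lower bounds, Liu and Talwar \cite{LT} show that a privacy factor of about $2$ is needed when there are many candidates. The closest work is Talwar's \cite{T}, whose model we adopt. Besides the bound quoted above, it proves the exponent $1/(4c)$ for one candidate that is run only on the input dataset. The proofs apply group privacy to a mechanism with two outcomes. The natural limit of that argument is the exponent $1/c$, for which we claim no credit. From \cite{T} we also borrow the ideas of hiding the hard instance at a random dataset and a random candidate.

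\section{Preliminaries}

\subsection{Differential privacy}

Datasets are elements of $\{0,1\}^n$, and neighbors differ in one coordinate. Our upper bounds hold for any other symmetric neighboring relation as well. An algorithm is $(\eps,\delta)$-DP if its output laws $P,Q$ on any two neighbors satisfy $P(\cE)\le e^\eps Q(\cE)+\delta$ for all events $\cE$. When $\delta=0$ it is $\eps$-DP.

Let $\Phi$ be the standard normal cumulative function and let $h_\mu(p)=\Phi(\Phi^{-1}(p)+\mu)$, which is concave for $\mu\ge0$. Let $d(P,Q)$ be the least $\mu\ge0$ such that $P(\cE)\le h_\mu(Q(\cE))$ and $Q(\cE)\le h_\mu(P(\cE))$ for all $\cE$. An algorithm is $\mu$-GDP \cite{DRS} if $d(P,Q)\le\mu$ on all neighbors.

\begin{lemma}\label{lem:gdp}
The following hold.
\begin{enumerate}
\item[(G1)] The distance $d$ obeys the triangle inequality and does not grow under post-processing. Mixing pairs at distance at most $\mu$ with common weights gives a pair at distance at most $\mu$. Also $d(\mathcal N(0,1),\mathcal N(\mu,1))=\mu$.
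\item[(G2)] If $e^{-\alpha}Q\le P\le e^\alpha Q$, then $d(P,Q)=O(\alpha)$ as $\alpha\to0$.
\item[(G3)] If $d(P,Q)\le\mu$, $0\le f\le1$ and $0<\delta_1<1$, then
$\int f\,dP\le e^{\mu\sqrt{2\ln(1/\delta_1)}+\mu^2/2}\int f\,dQ+\delta_1$.
\item[(G4)] If $d(P,Q)\le\mu$, then $\sqrt{2\ln(1/P(\cE))}\le\sqrt{2\ln(1/Q(\cE))}+\mu$ for all $\cE$.
\end{enumerate}
\end{lemma}
\begin{proof}
These facts are standard; see Appendix A.
\end{proof}

\subsection{Tuners}

A \emph{candidate} is a randomized map from datasets to pairs (model, score) in $\mathbb N\times\mathbb R$. In the \emph{pure case} all candidates are $\eps$-DP, and in the \emph{Gaussian case} they are $\mu$-GDP. We call two laws \emph{close} if they satisfy the corresponding condition, $e^{-\eps}Q\le P\le e^\eps Q$ or $d(P,Q)\le\mu$. Throughout, $K\ge1$ and $0<q\le1/2$.

\begin{definition}
A tuner receives a dataset $D$ and oracle access to $K$ candidates. It adaptively runs candidates of its choice on datasets of its choice. It then returns one of the pairs it has received, or the symbol $\bot$. The following properties are required for all $n$, all $D$ and all private candidates.
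\begin{itemize}
\item It has \emph{budget} $T\ge1$ if it makes at most $T$ runs in expectation.
\item It has \emph{failure probability} $\gamma$ if, whenever some candidate run on $D$ scores at least $v$ with probability at least $q$, it returns a score of at least $v$ with probability at least $1-\gamma$.
\item It is \emph{$(\eps',\delta)$-DP} if its output is $(\eps',\delta)$-DP as a function of $D$.
\end{itemize}
\end{definition}

The model of \cite{T} has $q=1/2$ and no $\bot$. Allowing $\bot$ only strengthens our lower bounds, and our algorithms never use it.

\subsection{The best of a random number of runs}

Let $g$ be a bounded probability density on $[0,1]$ of the form $g(p)=\sum_{k\ge0}c_k(1-p)^k$ with all $c_k\ge0$. The \emph{$g$-search} draws $R$ with $\Pr[R=k+1]=c_k/(k+1)$. It makes $R$ runs on $D$, each of a uniformly random candidate, and returns the best. Ties are broken by independent uniform numbers attached to the runs.

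\begin{lemma}\label{lem:search}
Let $P$ be the law of one run, including its tie-breaker, and let $p(\omega)$ be the probability that a run beats $\omega$. The $g$-search has output law $g(p(\omega))P(d\omega)$ and budget $g(0)$. Its failure probability is at most $\int_\beta^1g$, where $\beta=q/K$.
\end{lemma}
\begin{proof}
The best of $k+1$ runs has density $(k+1)(1-p(\omega))^k$ with respect to $P$. Averaging over $R$ gives the output law, and $\mathbb ER=\sum c_k=g(0)$. Under $P$ the variable $p(\omega)$ is uniform. An output whose score is below the target $v$ has $p(\omega)\ge\beta$.
\end{proof}

\section{Trade-off theorems}

This section states our results. The first one settles the pure case, where we write $c=2+\eta$.

\begin{theorem}\label{thm:pure}
Consider the pure case with $0<\eps\le3$, $\eta>0$ and $0<\gamma\le1/2$, and put
\[
T^*=\frac Kq\,\eta\,\big(\gamma^{-1/\eta}-1\big).
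\]
\begin{enumerate}
\item[(i)] There is a $(2+\eta)\eps$-DP tuner with failure probability $\gamma$ and budget $2T^*$.
\item[(ii)] Suppose that a tuner has failure probability $\gamma$ and budget $T$, and is $((2+\eta)\eps,\delta)$-DP with $\delta<\eps\gamma/\ln(8T)$. Then $T\ge a_\eta T^*$.
\end{enumerate}
Here $a_\eta>0$ depends only on $\eta$ and increases with $\eta$. In particular, $a_\eta\ge a_1$ for all $\eta\ge1$.
\end{theorem}

The range of $\delta$ contains the one in \cite{T}. As $\eta\to\infty$, $T^*$ tends to the non-private rate $(K/q)\ln(1/\gamma)$. At the other end the cost becomes exponential.

\begin{proposition}\label{prop:two}
Fix $K$, $q$ and $\eps\le3$. As $\gamma\to0$, the optimal budget of a $2\eps$-DP tuner with failure probability $\gamma$ is $e^{\Theta(1/\gamma)}$.
\end{proposition}

For the Gaussian case, fix $\kappa>1$. For $t>0$ let $H(t)>\sqrt{\kappa+t}$ be the solution of
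\begin{equation}\label{eq:H}
\int_{-1}^{t}\frac{ds}{H(t)-\sqrt{\kappa+s}}=2\sqrt t .
\end{equation}
The integral decreases from $\infty$ to $0$ as a function of $H(t)$, so there is exactly one solution. It is continuous in $t$ by the implicit function theorem.

\begin{theorem}\label{thm:gauss}
Consider the Gaussian case with $K$, $q$, $\theta>0$ and $\kappa>1$ fixed. Let $\gamma\to0$ with $\gamma^{o(1)}\le\mu\le O(1)$. Let $\eps^*$ be the infimum of the $\eps'$ for which some $(\eps',\gamma^\kappa)$-DP tuner has failure probability $\gamma$ and budget $\gamma^{-\theta}$. Then
\[
\eps^*=\Big(\inf_{0<t\le\theta}H(t)+o(1)\Big)\,\mu\sqrt{2\ln(1/\gamma)} .
\]
\end{theorem}

Bounding the integrand in \eqref{eq:H} by its largest value gives
\[
H(t)<\sqrt{\kappa+t}+\frac{1+t}{2\sqrt t}.
\]
For comparison, a truncated negative binomial tuner with about $\gamma^{-t}$ runs needs shape parameter about $1/t$. The guarantee of \cite[Theorem 5.2]{KRW} then has the coefficient $\sqrt{\kappa+t}+(1+t)/\sqrt t$, whose second term is twice as large. For instance, take budget $1/\gamma$ and $\delta=\gamma^2$, and optimize both coefficients over $t\le1$. That guarantee gives about $3.67$, and the optimum is about $2.39$. A single run costs $\sqrt2$.

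\section{Theorem development}

Here we prove the upper bounds. Let $P,P'$ be the laws of one run on two neighboring datasets. They are close. Let $p=p(\omega)$ and $p'=p'(\omega)$ be the corresponding probabilities of beating $\omega$.

For Theorem~\ref{thm:pure}(i) we use the tuner of \cite{PS} and check its parameters. Let
\[
b=\frac{\gamma^{-1/\eta}-1}{\beta},\qquad r=(1+b)^{-\eta}\le\gamma,\qquad
g(p)=\frac{\eta b}{1-r}\,(1+bp)^{-1-\eta}.
\]
For $a,b\ge0$ the function $(1+bp)^{-a}$ has nonnegative coefficients in powers of $1-p$, so Lemma~\ref{lem:search} applies. The budget is $\eta b/(1-r)\le2T^*$, and the failure probability is at most $(\gamma-r)/(1-r)\le\gamma$. Since $p'\le e^\eps p$, we have $g(p)\le e^{(1+\eta)\eps}g(p')$. Together with $P\le e^\eps P'$, this gives $(2+\eta)\eps$-DP.

For Proposition~\ref{prop:two}, take $b=\beta^{-1/\gamma}$ and $g(p)=b/((1+bp)\ln(1+b))$. The same argument gives $2\eps$-DP. The budget is at most $b$, and the failure probability is at most $\ln(1/\beta)/\ln(1+b)\le\gamma$.

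\subsection{Gaussian tuner development}

Write $N=\ln(1/\gamma)$ and fix $t>0$. Let $\psi:[0,\sqrt t]\to[-1,t]$ be the inverse of
\[
x\mapsto\frac12\int_{-1}^x\frac{ds}{H(t)-\sqrt{\kappa+s}} .
\]
By \eqref{eq:H},
\begin{equation}\label{eq:ode}
\psi'=2\big(H(t)-\sqrt{\kappa+\psi}\big),\qquad\psi(0)=-1,\qquad\psi(\sqrt t)=t .
\end{equation}
Thus $\psi$ is smooth, increasing and concave. We build a tuner whose intensity at $p=e^{-Nz^2}$ follows the shape of $e^{N\psi(z)}$.

\begin{lemma}\label{lem:upper}
Fix $\sigma>0$. In the setting of Theorem~\ref{thm:gauss}, for all small $\gamma$ there is a $g$-search with budget $O(\gamma^{-t})$ and failure probability $\gamma$ that is $(\eps',\gamma^\kappa)$-DP for
\[
\eps'=\big((1+\sigma)H(t)+\sqrt{3\sigma}+o(1)\big)\mu\sqrt{2N}.
\]
\end{lemma}
\begin{proof}
\emph{Construction.} Put $\ell(y)=\psi(\sqrt y)$. Its derivative
\[
\ell'(y)=\frac{H(t)-\sqrt{\kappa+\ell(y)}}{\sqrt y}
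\]
is positive, decreasing and integrable on $(0,t]$. For an integer $m$ and $1\le k\le m$, set
\[
y_k=kt/m,\qquad s_k=(1+\sigma)\ell'(y_k),\qquad s_{m+1}=0,\qquad e_k=s_k-s_{k+1}\ge0 .
\]
Let $\tilde\ell(y)=t-\sum_ke_k(y_k-y)_+$ for $y\ge0$. It has slope $s_k$ on the $k$th grid interval and equals $t$ for $y\ge t$. By dominated convergence of the slopes, $\tilde\ell\to\ell-\sigma(t-\ell)$ uniformly on $[0,t]$ as $m\to\infty$. We may therefore fix $m$, independently of $N$, such that
\[
\tilde\ell(0)<-1\qquad\text{and}\qquad\tilde\ell\le\ell+\sigma\ \text{ on }[0,t].
\]
Define
\[
G(p)=\prod_{k=1}^m\big(1+pe^{Ny_k}\big)^{-e_k},\qquad g=\frac{G}{\int_0^1G}.
\]
Each factor has nonnegative coefficients in powers of $1-p$, so the $g$-search is well defined.

\emph{Budget and failure.} Write $p=e^{-Ny}$. Then $G(p)\le e^{N(\tilde\ell(y)-t)}$, and $G(p)\ge2^{-s_1}$ for $p\le e^{-Nt}$. Hence
\begin{equation}\label{eq:gbound}
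g(p)\le2^{s_1}e^{N\tilde\ell(y)} .
\end{equation}
The budget is $g(0)=O(e^{Nt})$. The failure probability is at most $g(\beta)=O(e^{N\tilde\ell(0)})$, which is below $\gamma$ for large $N$.

\emph{Privacy.} Write also $p'=e^{-Ny'}$. By (G4),
\begin{equation}\label{eq:band}
\sqrt y\le\sqrt{y'}+\mu/\sqrt{2N}.
\end{equation}
The points $y_k+N^{-1/2}$ with $1\le k<m$ cut $[0,\infty)$ into $m$ intervals. Let $\mathcal B_k$ be the set of outputs whose $y'$ lies in the $k$th interval. For $k<m$ we have $y\le y_k+o(1)$ on $\mathcal B_k$. For $k=m$ we use $\tilde\ell\le t=\ell(y_m)$. So for large $N$, \eqref{eq:gbound} gives
\begin{equation}\label{eq:height}
g(p)\le\bar g_k:=e^{N(\ell(y_k)+2\sigma)}\qquad\text{on }\mathcal B_k .
\end{equation}

We next show that
\begin{equation}\label{eq:ratio}
\ln\frac{g(p)}{g(p')}\le\big(s_k\sqrt{y_k}+o(1)\big)\mu\sqrt{2N}\qquad\text{on }\mathcal B_k .
\end{equation}
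This is trivial if $y\le y'$. Otherwise consider, for $\sqrt{y'}\le z\le\sqrt y$,
\[
\frac{d}{dz}\ln g(e^{-Nz^2})=2N\sum_{j=1}^m\frac{e_jz}{1+e^{N(z^2-y_j)}} .
\]
The $j$th summand is $o(1)$ uniformly over $z^2\ge y_j+N^{-1/2}$. This covers all $j<k$. If $k<m$, then $z^2\le y_k+o(1)$, so the other summands total at most $s_k\sqrt{y_k}+o(1)$. If $k=m$, the one remaining summand is at most $s_m\sqrt{y_m}+o(1)$ for every $z$. Integrating and using \eqref{eq:band} proves \eqref{eq:ratio}.

Now fix an event $\cE$. Apply (G3) to $f=\mathbf 1_{\cE\cap\mathcal B_k}\,g(p)/\bar g_k$ with $\delta_1=e^{-N(\kappa+\ell(y_k)+3\sigma)}$, and then use \eqref{eq:ratio}. This yields
\[
\int_{\cE\cap\mathcal B_k}g(p)\,dP\le e^{\eps_k}\int_{\cE\cap\mathcal B_k}g(p')\,dP'+\gamma^{\kappa+\sigma},
\]
where
\begin{align*}
\frac{\eps_k}{\mu\sqrt{2N}}
&=\sqrt{\kappa+\ell(y_k)+3\sigma}+(1+\sigma)\big(H(t)-\sqrt{\kappa+\ell(y_k)}\big)+o(1)\\
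&\le(1+\sigma)H(t)+\sqrt{3\sigma}+o(1).
\end{align*}
Summing over $k$ finishes the proof, since $m\gamma^{\kappa+\sigma}\le\gamma^\kappa$ for small $\gamma$.
\end{proof}

For $t<\theta$ the budget is eventually below $\gamma^{-\theta}$. Letting $\sigma\to0$ and using the continuity of $H$ proves the upper bound in Theorem~\ref{thm:gauss}.

\section{Lower bound}

We now show that no tuner improves on those of the previous section. The first step is to remove the tuner's access to datasets and models.

A \emph{profile} $\bP=(P_1,\dots,P_K)$ is a list of finitely supported laws for a score $S\in\{0,1,2,\dots\}$. A \emph{selector} adaptively draws samples from these laws and returns one of the sampled scores or $\bot$. Let $\pi_\bP(l)$ be the probability that it returns $l$. Once a score $l$ is specified, $P^u$ denotes the joint law of $S\sim P$ and a \emph{mark}. The mark is present with probability $u$ if $S=l$, and is absent otherwise. We write $\pt s$ for the point mass at $s$, and put $q'=16q/15$.

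\begin{lemma}[Hidden marks]\label{lem:reduce}
In either case, suppose that an $(\eps',\delta)$-DP tuner has budget $T$ and failure probability $\gamma$. For every $\bar\delta>\delta$ there is a selector with the following properties for all profiles $\bP,\bQ$.
\begin{enumerate}
\item[(a)] It draws at most $T$ samples in expectation.
\item[(b)] If $v\ge0$ and $P_i(S\ge v)\ge q'$ for some $i$, it returns a score of at least $v$ with probability at least $1-\gamma$.
\item[(c)] For any score $l$ and any $u,u'\in[0,1]$, if $P_i^u$ and $Q_i^{u'}$ are close for all $i$, then
\[
u\,\pi_\bP(l)\le e^{\eps'}u'\,\pi_\bQ(l)+\bar\delta .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

The next lemma says that a rare score planted in one candidate often goes unnoticed.

\begin{lemma}\label{lem:plant}
Suppose that under $\bP$ the selector's output lies in a set $\mathcal O$ with probability $\pi>0$. Let $s$ be a score and $0<r<1$. There is an $i$ such that, when $P_i$ is replaced by $(1-r)P_i+r\pt s$, the output lies in $\mathcal O$ with probability at least $\pi(1-r)^{T/(K\pi)}$.
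\end{lemma}
\begin{proof}
Let $\tau_i$ count the samples from $P_i$ under $\bP$. By (a), some $i$ has $\mathbb E[\tau_i\mid\mathcal O]\le T/(K\pi)$. Generate the new profile by replacing each sample from $P_i$ with $s$ independently with probability $r$. The two executions agree if no sample is replaced. So the new probability is at least $\pi\,\mathbb E[(1-r)^{\tau_i}\mid\mathcal O]$, and Jensen's inequality gives the claim.
\end{proof}

\subsection{The pure case}

In this subsection $\eps\le3$ and $\eps'=(2+\eta)\eps$.

\begin{lemma}\label{lem:step}
Let $0<u\le1/2$. Suppose that for all $i$ we have $P_i(l)>0$ and
$e^{-(1-2u)\eps}P_i\le Q_i\le e^{(1-2u)\eps}P_i$. Put $\rho=\min_iQ_i(l)/P_i(l)$. Then
\[
\pi_\bP(l)\le\frac{e^{(1+\eta)\eps}}{\rho}\,\pi_\bQ(l)+\frac{\bar\delta}{u}.
\]
\end{lemma}
\begin{proof}
Let $u'=ue^{-\eps}/\rho\le u$ and $\rho_i=Q_i(l)/P_i(l)$. We check that the ratio of $Q_i^{u'}$ to $P_i^u$ lies in $[e^{-\eps},e^\eps]$. At scores other than $l$ this holds by assumption. At a marked $l$ the ratio is $\rho_iu'/u\in[e^{-\eps},\rho_i]$. At an unmarked $l$ it satisfies
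\[
\rho_i\le\frac{\rho_i(1-u')}{1-u}\le\frac{\rho_i-ue^{-\eps}}{1-u}\le e^\eps .
\]
The last step uses $\rho_i\le e^{(1-2u)\eps}\le(1-u)e^\eps+ue^{-\eps}$. Now apply (c) and divide by $u$.
\end{proof}

Iterating this lemma bounds the probability of returning any given score.

\begin{lemma}\label{lem:path}
Suppose that $P_i(l)>0$ for all $i$ and that $x=\max_iP_i(S\ge l)\le8q$. Suppose also that a candidate $i^*$ attaining this maximum has $P_{i^*}(S>l)\ge2x/3$. With $\Lambda=\ln(8q/x)$,
\[
\pi_\bP(l)\le5e^{4(1+\eta)}\Big(\frac{8q}{x}\Big)^{\eta}
\Big(\gamma+\frac{2(\Lambda+1)\bar\delta}{\eta\eps}\Big).
\]
\end{lemma}
\begin{proof}
Let $m=\lceil(\Lambda+1)/\eps\rceil$ and $u=1/(2\Lambda+2)$. Then $\Lambda/m\le(1-2u)\eps$ and $m\eps\le\Lambda+4$. For $0\le j\le m$ define a profile by
\[
P_i^{(j)}(s)\ \propto\ P_i(s)\exp\Big(\frac{j\Lambda}{m}\mathbf 1_{s\ge l}\Big).
\]
Let $\pi_j$ be the probability of returning $l$ under this profile, and let $x_j=P_{i^*}^{(j)}(S\ge l)$.

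Consecutive laws are within a factor $e^{\Lambda/m}$ of each other. Their ratio at $l$ is
\[
\frac{e^{\Lambda/m}}{1+(e^{\Lambda/m}-1)P_i^{(j)}(S\ge l)} .
\]
The reweighting preserves the order of the masses $P_i(S\ge l)$. So this ratio is smallest at $i=i^*$, where it equals $x_{j+1}/x_j\le e^\eps$. Lemma~\ref{lem:step} gives
\[
\pi_j\le A_j\pi_{j+1}+\bar\delta/u,\qquad
A_j=e^{(1+\eta)\eps}\frac{x_j}{x_{j+1}}\ge e^{\eta\eps}.
\]
Unrolling the recursion,
\[
\pi_0\le\Big(\prod_{j<m}A_j\Big)\Big(\pi_m+\frac{\bar\delta}{u}\sum_{k\ge1}e^{-k\eta\eps}\Big)
\le e^{(1+\eta)(\Lambda+4)}\,\frac{x}{x_m}\,\Big(\pi_m+\frac{\bar\delta}{u\eta\eps}\Big).
\]
Finally, $x_m=8q/(1-x+8q)\ge8q/5$. This gives $x/x_m\le5e^{-\Lambda}$. It also gives $P_{i^*}^{(m)}(S>l)\ge2x_m/3\ge q'$, so $\pi_m\le\gamma$ by (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}(ii)]
Take the selector of Lemma~\ref{lem:reduce} with $\bar\delta=\eps\gamma/\ln(8T)$. Put
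\[
M=\max\Big\{4,\ \frac{qT}{K(1+\eta)}\Big\}\le4T,\qquad x_l=(2/3)^l .
\]
Let $L$ be the least integer with $x_L\le q/M$, so that $8q/x_L\le12M$. Let $\bP$ give every candidate the law on $\{0,\dots,L\}$ with $P(S\ge l)=x_l$.

We apply Lemma~\ref{lem:path} only with $x\ge x_L$. In that range $2(\Lambda+1)\le2\ln(48eT)\le5\ln(8T)$. So the bound of the lemma is at most
\begin{equation}\label{eq:B}
B\cdot(x_L/x)^\eta,\qquad\text{where }\ B=5e^{4(1+\eta)}(1+5/\eta)\,\gamma\,(12M)^\eta .
\end{equation}

\emph{Case 1: $\pi_\bP(L)<1/2$.} Let $v$ be the largest score with $x_v\ge q'$. Then $v<L$ and $x_v<3q'/2\le8q$. By (b), the symbol $\bot$ and the scores below $v$ have total probability at most $\gamma$. Lemma~\ref{lem:path} applies to each $l$ with $v\le l<L$. Since $\gamma\le B$,
\[
\frac12\le\gamma+B\sum_{k\ge1}(2/3)^{k\eta}\le(1+3/\eta)B .
\]

\emph{Case 2: $\pi_\bP(L)\ge1/2$.} Use Lemma~\ref{lem:plant} to plant the score $L+1$ in one candidate, with mass $r=2x_L\le1/4$. Under the new profile, $L$ is returned with probability at least
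\[
\tfrac12(1-2x_L)^{2T/K}\ge\tfrac12e^{-6x_LT/K}\ge\tfrac12e^{-6(1+\eta)} .
\]
The modified candidate has mass $x\in[x_L,3x_L]$ on scores at least $L$, of which $2x_L$ lies above $L$. So Lemma~\ref{lem:path} applies with $l=L$ and gives $\frac12e^{-6(1+\eta)}\le B$.

In both cases $1\le2e^{6(1+\eta)}(1+5/\eta)B$, that is,
\begin{equation}\label{eq:master}
1\le10\,e^{10(1+\eta)}(1+5/\eta)^2\,\gamma\,(12M)^\eta .
\end{equation}
Equivalently, $\gamma^{-1/\eta}\le C_\eta M$, where
\[
C_\eta=12e^{10}\big(10e^{10}(1+5/\eta)^2\big)^{1/\eta}
\]
decreases with $\eta$. If $M>4$, this gives $T\ge T^*/C_\eta$.

Suppose instead that $M=4$. Start from the profile whose scores are all $0$. Apply Lemma~\ref{lem:plant} with $\mathcal O=\{0,\bot\}$ to plant the score $1$ with mass $q'\le8/15$. By (b), $\gamma\ge(1-q')^{T/K}\ge e^{-3qT/K}$. Using $e^s-1\le se^s$, we get
\[
\eta(\gamma^{-1/\eta}-1)\le\gamma^{-1/\eta}\ln(1/\gamma)\le4C_\eta\cdot\frac{3qT}{K}.
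\]
So the theorem holds with $a_\eta=1/(12C_\eta)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Proposition~\ref{prop:two}]
A $2\eps$-DP tuner is $(2+\eta)\eps$-DP for every $\eta\in(0,1]$. As $\delta=0$, we may take $\bar\delta$ so small that the factor $1+5/\eta$ in \eqref{eq:B} can be replaced by $2$. Then \eqref{eq:master} becomes $1\le C\gamma\eta^{-1}(12M)^\eta$ for an absolute constant $C$. For small $\gamma$, choose $\eta=eC\gamma$. This gives $48T\ge12M\ge e^{1/(eC\gamma)}$.
\end{proof}

\subsection{The Gaussian case}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:gauss}]
Suppose that it fails. Then for some constant $0<H_0<\inf_{0<t\le\theta}H(t)$ there are tuners with $\eps'=H_0\mu\sqrt{2N}$ along a sequence $N=\ln(1/\gamma)\to\infty$. Take their selectors with $\bar\delta=2\gamma^\kappa$.

\emph{Step 1: a score that is often returned.} Let $0<\sigma\le1/2$, $\nu=(1-\sigma)\mu$ and $L=\lceil\sqrt{2\theta N}\rceil$. For a standard normal $Z$, let $G_j$ be the law of $\lfloor Z+j\nu\rfloor$ clipped to $[1,L+1]$. In the $j$th profile every candidate has the law
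\[
P^{(j)}=\tfrac14\pt0+\tfrac34G_j .
\]
Under the profile $j=0$, the score $L+1$ is sampled with probability at most $\gamma^{-\theta}e^{-(L+1)^2/2}=o(1)$, and $\bot$ is returned with probability at most $\gamma$. So some score $l\le L$ is returned with probability at least $1/(2L+2)$. The choice of $l$ does not depend on $\sigma$.

Let $\pi_j$ be the probability of returning $l$ under the $j$th profile, and let $m=\lceil(l+2)/\nu\rceil=e^{o(N)}$. Since $P^{(m)}(S>l)\ge\frac34\Phi(1)>q'$, property (b) gives
\begin{equation}\label{eq:end}
\pi_m\le\gamma .
\end{equation}
Property (c) with $u=u'=1$ gives $\pi_0\le e^{m\eps'}(\gamma+m\bar\delta)$, so $m\eps'\ge(1-o(1))N$. As $m\eps'=O((l+1)\sqrt N)$, it follows that $l=\Omega(\sqrt N)$. Pass to a subsequence on which $l/\sqrt{2N}\to\sqrt t$ for some $t\in(0,\theta]$.

\emph{Step 2: the claimed intensities.} Take $\psi$ from \eqref{eq:ode} for this $t$. The function $\psi(z)-z^2$ is concave with endpoint values $-1$ and $0$, so it is at least $-1$. From now on $\sigma<(\kappa-1)/2$ is a small constant, and all $o(1)$ terms are uniform in $j$. For $0\le j\le m$ define
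\[
z_j=\sqrt t\,(1-j/m),\qquad b_j=\psi(z_j)+\sigma(2j/m-1),\qquad g_j=\pi_j/P^{(j)}(l).
\]
Since $m\nu=l+O(1)$, we have $P^{(j)}(l)=e^{-N(z_j^2+o(1))}$. We claim that
\begin{equation}\label{eq:claim}
g_j\ge e^{Nb_j}\qquad(0\le j\le m).
\end{equation}
At $j=m$ this gives $\pi_m\ge e^{-N(1-\sigma+o(1))}$, which contradicts \eqref{eq:end}. At $j=0$ the claim holds because $g_0\ge e^{N(t-o(1))}$ and $b_0=t-\sigma$. Assume it for some $j<m$.

\emph{Step 3: the marks.} Define $w$, $w'$, $u$, $u'$ by
\[
w=\bar\delta e^{-N(b_j-\sigma)},\qquad
8w'=\Phi\big(\Phi^{-1}(8w)-\mu\big),\qquad
u=\frac{w}{P^{(j)}(l)},\qquad u'=\frac{w'}{P^{(j+1)}(l)} .
\]
We have $b_j-z_j^2\ge-1-\sigma$ and $w'\le w$. So all four numbers are at most $e^{-N(\kappa-1-2\sigma-o(1))}=o(\mu)$.

Let $U_w$ be the law that gives a marked $l$ with probability $8w$ and the score $0$ otherwise. Then
\[
(P^{(j)})^u=\tfrac18U_w+\tfrac78\tilde P,\qquad
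(P^{(j+1)})^{u'}=\tfrac18U_{w'}+\tfrac78\tilde Q,
\]
where $\tilde P$ and $\tilde Q$ carry no marks. Relative to $\frac17\pt0+\frac67G_j$, the law $\tilde P$ has density $1+8w$ at $0$, density $1-u$ at $l$, and density $1$ elsewhere. The same holds for $\tilde Q$ with $G_{j+1}$, $w'$ and $u'$. By (G1) and (G2), $d(\tilde P,\tilde Q)\le\nu+o(\mu)\le\mu$. By construction $d(U_w,U_{w'})=\mu$. So the two marked laws are close, and (c) gives
\begin{equation}\label{eq:gstep}
wg_j\le e^{\eps'}w'g_{j+1}+\bar\delta .
\end{equation}

\emph{Step 4: the induction.} Write $8w=\Phi(-s)$. Then $s=\sqrt{2N}\,(\sqrt{\kappa+b_j-\sigma}+o(1))$. The inequality $\Phi(-s-\mu)\le e^{-\mu s}\Phi(-s)$ gives $w/w'\ge e^{\mu s}$. By the induction hypothesis, $wg_j-\bar\delta\ge(1-e^{-\sigma N})we^{Nb_j}$. Since $e^{-\sigma N}=o(\mu)$, \eqref{eq:gstep} yields
\begin{equation}\label{eq:loss}
Nb_j-\ln g_{j+1}\le\mu\sqrt{2N}\,\Big(H_0-\sqrt{\kappa+b_j-\sigma}+o(1)\Big).
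\end{equation}
On the other hand, $m=(\sqrt t+o(1))\sqrt{2N}/\nu$, so \eqref{eq:ode} gives
\begin{align}
N(b_j-b_{j+1})&=\frac Nm\Big(\sqrt t\,\psi'(z_j)-2\sigma+o(1)\Big)\notag\\
&=(1-\sigma)\mu\sqrt{2N}\,\Big(H(t)-\sqrt{\kappa+\psi(z_j)}-\frac{\sigma}{\sqrt t}+o(1)\Big).\label{eq:allow}
\end{align}
Divide the right sides of \eqref{eq:allow} and \eqref{eq:loss} by $\mu\sqrt{2N}$ and omit the $o(1)$ terms. As $\sigma\to0$, their difference tends to $H(t)-H_0>0$, uniformly in $j$ and $N$. Hence, for a small constant $\sigma$ and all large $N$, we get $\ln g_{j+1}\ge Nb_{j+1}$. This proves \eqref{eq:claim} and the theorem.
\end{proof}

\begin{conclusion}
Non-adaptive random search on the input dataset is optimal among all black-box tuners. In the pure case this holds up to a constant factor in the budget, and in the Gaussian case up to a factor $1+o(1)$ in the privacy parameter.
\end{conclusion}

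\section{Conclusion}

We determined the number of runs that private tuning requires. For $\eps$-DP candidates and privacy factor $2+\eta$ it is
\[
\Theta\Big(\frac Kq\,\eta\,\big(\gamma^{-1/\eta}-1\big)\Big),
\]
so the tuners of \cite{LT,PS} are optimal. For Gaussian candidates the optimal privacy cost is given by \eqref{eq:H}, and it is attained by a product of negative binomial intensities.

Our lower bounds use the fact that the target score is unknown. Talwar's bound also holds for a public target, where Liu and Talwar \cite{LT} have a better algorithm for $c$ near $2$. Our hard instances also need larger datasets and model spaces than those of \cite{T}, and we have not optimized the constant $a_\eta$. Its best value remains open, as does the best Gaussian tuner at moderate values of $\gamma$.

\appendix

\section*{Appendix A}

\begin{proof}[Proof of Lemma~\ref{lem:gdp}]
(G1) The triangle inequality follows from $h_\mu\circ h_\nu=h_{\mu+\nu}$. The claims on post-processing and mixtures follow from the concavity of $h_\mu$ and Jensen's inequality. The distance between the two normal laws follows from the Neyman--Pearson lemma.

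(G2) With $p=Q(\cE)$ we have $P(\cE)\le\min\{e^\alpha p,\ 1-e^{-\alpha}(1-p)\}$, and likewise with $P$ and $Q$ exchanged. This piecewise linear bound has its only corner at $p=1/(1+e^\alpha)$. For $\mu=2\Phi^{-1}(e^\alpha/(1+e^\alpha))=O(\alpha)$, the concave function $h_\mu$ agrees with it at the corner and at both endpoints. So $h_\mu$ dominates it.

(G3) By \cite{DRS}, $d(P,Q)\le\mu$ implies, for every $\eps_1\ge0$ and every event,
\[
P(\cE)\le e^{\eps_1}Q(\cE)+\Phi(-\eps_1/\mu+\mu/2)-e^{\eps_1}\Phi(-\eps_1/\mu-\mu/2).
\]
Take $\eps_1=\mu\sqrt{2\ln(1/\delta_1)}+\mu^2/2$, use $\Phi(-s)\le e^{-s^2/2}$, and integrate over the level sets of $f$.

(G4) It suffices to show that $z\mapsto\sqrt{-2\ln\Phi(-z)}$ is $1$-Lipschitz. Its derivative is $a/\sqrt{-2\ln\Phi(-z)}$, where $a=\mathbb E[Z\mid Z>z]>0$. Jensen's inequality gives
\[
e^{a^2}\le\mathbb E[e^{aZ}\mid Z>z]\le e^{a^2/2}/\Phi(-z),
\]
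so the derivative is at most $1$.
\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Choose $\alpha>0$ such that any two laws within a factor $e^\alpha$ of each other are close. In the Gaussian case this is possible by (G2). Put
\[
\lambda(r)=\frac{15}{15+e^{\alpha r}} .
\]
The Bernoulli laws with means $\lambda(r)$ and $\lambda(r+1)$ are within a factor $e^\alpha$. Also $C=\sup_{r\ge1}r\lambda(r-1)$ is finite. Choose an integer $k$, and then an even integer $W>2k$ and a dataset size $n$, so that
\[
\zeta:=\frac Tk+\frac{2k^2}{W}+\frac{kC}{n}\le\frac{\bar\delta-\delta}{1+e^{\eps'}} .
\]

\emph{The selector.} It draws $D\in\{0,1\}^n$ uniformly and simulates the tuner on $D$. Suppose that the tuner runs candidate $i$ on a dataset at Hamming distance $r$ from $D$. With probability $\lambda(r)$ the selector answers with a fresh score from $P_i$, and otherwise with the score $-1$. The model in the answer is an independent uniform element of $\{1,\dots,W\}$. If the tuner returns a nonnegative score, the selector returns that score. Otherwise it returns $\bot$.

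For each fixed $D$, the simulated oracles are private candidates, because each is a post-processing of the Bernoulli coin. The tuner's budget and failure guarantees therefore apply. Since $\lambda(0)q'=q$, they give (a) and (b).

\emph{The ideal experiment.} To prove (c), run the selector on $\bP$. Mark each answer of score $l$ independently with probability $u$, without showing the marks to the tuner. Identify a returned pair with the first call that produced it. The returned call is marked with probability exactly $u\pi_\bP(l)$.

\emph{The real experiment.} Independently draw a uniform $D$, a uniform coordinate $J$, and a uniform subset $V\subset\{1,\dots,W\}$ of size $W/2$. Define candidate $i$ on a dataset $D'$ as follows.
\begin{enumerate}
\item Let $r_J$ be the Hamming distance between $D'$ and $D$ outside coordinate $J$.
\item With probability $\lambda(r_J)$, draw a score and a mark from $P_i^u$ if $D'_J=D_J$, and from $Q_i^{u'}$ if $D'_J\ne D_J$. Otherwise take the score $-1$ with no mark.
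\item Draw the model uniformly from $V$ if there is a mark, and from the complement of $V$ if there is none. Output the model and the score.
\end{enumerate}
For fixed $(D,J,V)$ these candidates are private. Indeed, changing coordinate $J$ gives a post-processing of the close pair $P_i^u,Q_i^{u'}$. Changing another coordinate gives a post-processing of two close Bernoulli laws.

Let $\bar D$ be $D$ with coordinate $J$ flipped. Let $\Pi$ and $\bar\Pi$ be the probabilities that the tuner returns a model in $V$, on the inputs $D$ and $\bar D$ respectively. This event says exactly that the returned call is marked. Averaging the tuner's privacy guarantee over $(D,J,V)$ gives
\begin{equation}\label{eq:real}
\Pi\le e^{\eps'}\bar\Pi+\delta .
\end{equation}

\emph{The coupling.} Couple the real experiment on input $D$ with the ideal one, call by call, using the same $D$, $J$ and coins for the tuner. We try to keep scores, marks and models equal, and all models distinct, for the first $k$ calls. This can fail to produce the same outcome in three ways.

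First, the ideal experiment may make more than $k$ calls. This has probability at most $T/k$.

Second, a score or a mark may differ. Consider a call on $D'$ at distance $r$ from $D$. If $D'_J=D_J$, the score and mark have the same law in both experiments. If not, both experiments give an unmarked $-1$ with probability at least $1-\lambda(r-1)$. The ideal experiment is independent of $J$, so in it $D'_J\ne D_J$ has conditional probability $r/n$. The total contribution is at most $kC/n$.

Third, a model may differ or repeat. In the real experiment, given the history including marks, $V$ is uniform among the sets of size $W/2$ that are consistent with the history. So in both experiments the next model repeats an earlier one with probability at most $2k/W$, and otherwise it is uniform on the unused models. The total contribution is at most $2k^2/W$.

Hence $|\Pi-u\pi_\bP(l)|\le\zeta$. The pair $(\bar D,J)$ is also uniform, and $r_J$ is also the distance to $\bar D$ outside $J$. The same coupling therefore gives $|\bar\Pi-u'\pi_\bQ(l)|\le\zeta$. Substituting both estimates into \eqref{eq:real} proves (c).
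\end{proof}

\end{document}
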